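\documentclass[letterpaper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\oprocend}{\hfill$\bullet$}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\allowdisplaybreaks

\title{The cost of rotation in event-triggered stabilization of complex scalar systems with a finite-resolution clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A straight wire seen end-on shrinks to a point, but a bent wire does not. A similar effect decides how often an event-triggered sensor must transmit. We consider an unstable complex scalar plant with gain $A$. A packet is sent when the modulus of the estimation error reaches a threshold, and its reception must reduce the error to at most a fixed fraction $\rho_0$ of that threshold. Let $\eps$ be the larger of the normalized delay and disturbance bounds. For packets of a fixed, sufficiently large size, and a decoder whose clock has a fixed finite resolution, we prove that the least worst-case triggering rate is asymptotic to $\chi\RE(A)/\ln(1/\eps)$ as $\eps\to0$. Here $\chi=2$ if $\IM(A)=0$, $\chi=14/5$ if $0<|\IM(A)|\le\rho_0|A|$, and $\chi=3$ otherwise. A lookup table attains this rate. With an exact clock the constant is always $2$. Thus rotation, which adds nothing to the entropy rate, asymptotically costs such a decoder $40$ or $50$ percent more packets.
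\end{abstract}

\section{Introduction}

Data-rate theorems describe the communication needed to stabilize a linear plant in terms of its entropy rate~\cite{NFZE,TM}. In continuous time, this rate involves only the real parts of the unstable eigenvalues. The imaginary parts can be removed by quantizing in a rotating frame~\cite{TM}.

An event-triggered sensor also conveys information through its transmission times. The works~\cite{KB,Ling,KTCF} use threshold crossings to lower the payload rate below the entropy rate when the delay is small. The work~\cite{PHL} studies encoders for which silence is a free symbol, and~\cite{KFR} studies empty packets with random delays. Clock offsets are considered in~\cite{OWYH}, and~\cite{PPSH} proves stability of spike-based schemes that need no clock. The works~\cite{RT,GM} analyze the inter-event times of a given controller with unquantized measurements.

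Our starting point is the work of Khojasteh, Hedayatpour, Cort\'es, and Franceschetti~\cite{KHCF}, which treats bounded delays and disturbances and allows a complex gain $A$. There, an event occurs when the estimation error reaches a circle, and $\lambda$ bits of the packet describe where it does so. The inter-event time guaranteed in~\cite[Sec.~V]{KHCF} is below $\lambda\ln2/\RE(A)$, however small the delay and the disturbance are. At the corresponding triggering rate, these bits alone amount to more than half of the entropy rate $2\RE(A)/\ln2$.\footnote{The conditions of~\cite[Thm.~4]{KHCF} force the contraction factor to satisfy $\rho_0\ge2\sin(\pi/2^{\lambda+1})\ge2^{1-\lambda}$. The packet size displayed in that theorem can fall below $\lambda$, but the policy behind it uses $\lambda$ phase bits.} Necessary conditions on the transmission rate of complex plants are left open there. We ask how many packets the circular trigger really needs, and whether the answer depends on $\IM(A)$. We know of no earlier work on the second question.

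We make three contributions, all for small normalized delay and disturbance bound $\eps$. First, we design a lookup table of fixed size whose triggering rate, and hence payload rate, tends to zero with $\eps$. Second, we prove a matching necessary condition for all policies with a fixed packet size whose decoder has a clock of fixed finite resolution. Encoder and decoder may have unlimited memory. For a large enough packet size, the optimal rate is asymptotic to $\chi\RE(A)/\ln(1/\eps)$, where
\begin{equation}\label{eq:chi}
\chi=\begin{cases}
2, & \IM(A)=0,\\
14/5, & 0<|\IM(A)|\le\rho_0|A|,\\
3, & |\IM(A)|>\rho_0|A|,
\end{cases}
\end{equation}
and $\rho_0\in(0,1)$ is the contraction required at each reception. Both results hold for any analytic triggering curve that is transversal to the open-loop trajectories, with a constant determined by an order of contact. Third, for the circle, and when the disturbance dominates the delay, we find the asymptotic trade-off between triggering rate and packet size for packets of $s\log(1/\eps)$ bits, $0<s<1$.

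The mechanism is geometric. Suppose the error is known to lie on a short arc of the circle. A correction translates this arc to a distance $r$ from the origin, and a smaller $r$ gives a longer silence. If the translated arc lies along an open-loop trajectory, its points return to the circle at different times but at almost the same place. That place then need not be transmitted. Without rotation the trajectories are straight, and a short arc fits them well. With rotation they are spirals with curvature of order $1/r$, so the fit is worst where the silence is longest. The value $14/5$ comes from alternating a reset near the origin with a reset to the one radius at which the circle osculates the spirals.

\section{Problem formulation}\label{sec:setup}

We use the model of~\cite[Sec.~V]{KHCF}.\footnote{We write $|\cdot|$ for the modulus, $\bar A$ for the conjugate of $A$, and $\log$ and $\ln$ for the binary and natural logarithms. The circle $\mathbb R/2\pi\mathbb Z$ is denoted by $\T$. Lebesgue outer measure is denoted by $m(\cdot)$, and on $\T$ it is normalized to have total mass one. We write $X\asymp X'$ if $X=O(X')$ and $X'=O(X)$.} The plant is
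\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+w,\qquad A=a+i\omega,\quad a>0,
\end{equation}
where $x,u,w$ are complex, $B\neq0$, and $w$ is measurable with $|w(t)|\le M$. The $k$th packet is sent at time $t_s^k$ and arrives at a time $t_c^k\in[t_s^k,t_s^k+\gamma]$. The controller's estimate obeys $\dot{\hat x}=A\hat x+Bu$ between receptions, and a \emph{correction} $v$ is added to it at each reception. The error $z=x-\hat x$ therefore satisfies
\begin{equation*}
\dot z=Az+w,\qquad z(t_c^+)=z(t_c)-v .
\end{equation*}
Receptions are acknowledged, so the sensor knows $z$.

Fix $J>0$ and $\rho_0\in(0,1)$. An \emph{event} occurs, and a packet is sent, when no packet is in transit and $\nu(z/J)=1$. Each reception is required to achieve
\begin{equation}\label{eq:reset}
\nu\big(z(t_c^+)/J\big)\le\rho_0 .
\end{equation}
The \emph{circular trigger} of~\cite{KHCF} is $\nu(z)=|z|$. Other choices of $\nu$ are described in Section~\ref{sec:design}. A \emph{realization} consists of an initial error with $\nu(z(0)/J)<1$, a disturbance, and a sequence of delays.

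\begin{defn}
A \emph{policy with $N$ symbols} consists of an encoder and a decoder. At each event, the encoder selects one of $N$ symbols as an arbitrary function of the past. The decoder has \emph{clock resolution $h>0$} if its $k$th correction is a function of the first $k$ symbols and the readings $\lfloor t_c^j/h\rfloor$, $j\le k$. It has an \emph{exact clock} if it may use the times $t_c^j$ themselves. A policy is \emph{static} if the symbol depends only on $z(t_s)$ and the correction only on that symbol. It is \emph{admissible} if~\eqref{eq:reset} holds for all realizations.
\end{defn}

A static policy is a lookup table, and it uses no clock. For a given realization, the \emph{triggering rate} and the \emph{information transmission rate} are
\begin{equation*}
R_{tr}=\limsup_{k\to\infty}k/t_s^k,\qquad R_s=R_{tr}\log N .
\end{equation*}
Both are zero if there are finitely many events. Given $N$ and the clock, let $R_{tr}^*$ be the infimum over admissible policies of the supremum of $R_{tr}$ over realizations.

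\begin{remark}
An admissible policy keeps $z$ bounded. As in~\cite[Prop.~1 and Sec.~V-A]{KHCF}, the input $u=-K\hat x$ with $\RE(A-BK)<0$ then makes~\eqref{eq:plant} input-to-state practically stable. We can therefore work with $z$ alone. \oprocend
\end{remark}

The parameters that matter are
\begin{equation*}
\kappa=\frac{\omega}{a},\qquad
\eps=\max\Big\{a\gamma,\frac{M}{aJ}\Big\}>0,\qquad L=\ln\frac1\eps .
\end{equation*}
Except in Corollary~\ref{cor:main}, we rescale time and space so that $a=J=1$. Then $A=1+i\kappa$ and $\eps=\max\{\gamma,M\}$. The letters $c$ and $C$ denote small and large positive constants, which may change from line to line. They, and the constants in $O(\cdot)$, depend only on $\kappa$, $\nu$, and $\rho_0$. Throughout, $\eps$ is smaller than such a constant.

\section{Event-triggered design}\label{sec:design}

We first introduce coordinates adapted to the open-loop flow. The \emph{phase} of $z\neq0$ is
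\begin{equation*}
\vartheta(z)=\IM(\bar A\ln z)=\arg z-\kappa\ln|z|\in\T .
\end{equation*}
Its gradient has length $|A|/|z|$, and its derivatives of each fixed order $j$ are $O(|z|^{-j})$. We consider the triggers
\begin{equation}\label{eq:nu}
\nu(z)=|z|e^{-f(\vartheta(z))},\qquad \nu(0)=0,
\end{equation}
where $f:\T\to\mathbb R$ is real analytic. The circle corresponds to $f=0$. The function $\nu$ is Lipschitz, $\nu(z)\asymp|z|$, and
\begin{equation}\label{eq:inv}
\vartheta(e^{At}z)=\vartheta(z),\qquad \nu(e^{At}z)=e^t\nu(z).
\end{equation}
The point of phase $\theta$ on the triggering curve $\{\nu=1\}$ is $\Gamma(\theta)=e^{Af(\theta)+i\theta}$. Since $\Gamma'=(Af'+i)\Gamma$, the vectors $\Gamma'$ and $A\Gamma$ are linearly independent over $\mathbb R$. The phase of an event is the phase of $z(t_s)$.

\begin{lemma}\label{lem:flight}
Let an event have phase $\theta$ and correction $v$, and put $\zeta=\Gamma(\theta)-v$. Then $z(t_c^+)=\zeta+O(\eps)$. If~\eqref{eq:reset} holds and $|\zeta|\ge C\eps$, the next event occurs at time $t_s+\ln(1/|\zeta|)+O(1)$ and has phase $\vartheta(\zeta)+O(\eps/|\zeta|)$.
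\end{lemma}
\begin{IEEEproof}
Until the next reception, $z(t_c+t)=e^{At}(\zeta+\delta(t))$ for $t>0$, where
\begin{equation*}
\delta(t)=z(t_c)-z(t_s)+\int_0^te^{-A\tau}w(t_c+\tau)\,d\tau=O(\eps)
\end{equation*}
uniformly in $t$. By~\eqref{eq:inv}, the next event occurs when $e^t\nu(\zeta+\delta(t))=1$, and its phase is $\vartheta(\zeta+\delta(t))$.
\end{IEEEproof}

Up to the error in Lemma~\ref{lem:flight}, successive phases are thus related by the map
\begin{equation*}
\Phi_v(\theta)=\vartheta(\Gamma(\theta)-v),
\end{equation*}
which plays the role of the angle map in~\cite{RT}. With $\zeta=\Gamma(\theta)-v\ne0$ and $q=\Gamma'(\theta)/\zeta$,
\begin{equation}\label{eq:der}
\Phi_v'=\IM(\bar Aq),\qquad \Phi_v''=\IM\big(\bar A(\Gamma''/\zeta-q^2)\big).
\end{equation}
The \emph{order} of the pair $(\theta,\zeta)$ is the least $j\ge1$ with $\Phi_v^{(j)}(\theta)\neq0$. It measures the contact at $\zeta$ between the translated curve $\Gamma-v$ and the trajectory $e^{At}\zeta$. We call the pair \emph{tangent} if $\Phi_v'(\theta)=0$, that is, if $q/A$ is real. For $\kappa\ne0$, the \emph{contact order} $p$ is the supremum of the orders of all pairs with $0<\nu(\zeta)\le\rho_0$.

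The next result shows that, with rotation, contact of order above two is impossible near the origin.

\begin{lemma}\label{lem:contact}
Let $\kappa\neq0$. There are $r_0\in(0,1)$ and $c>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $0<|\zeta|\le r_0$, then $|\zeta||\Phi_v'(\theta)|+|\zeta|^2|\Phi_v''(\theta)|\ge c$.
\item[(ii)] We have $2\le p<\infty$. If $|\zeta|\ge r_0/4$ and $\nu(\zeta)\le\rho_0+c$, then $\max_{1\le j\le p}|\Phi_v^{(j)}(\theta)|\ge c$.
\item[(iii)] For the circle, $p=3$ if $|\kappa|\le\rho_0|A|$, and $p=2$ otherwise.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) For $|\hat q|=1$, the quantity $\IM(\bar A\hat q)$ vanishes only at $\hat q=\pm A/|A|$, where $\IM(\bar A\hat q^2)=\kappa$. Hence $|\IM(\bar A\hat q)|+|\IM(\bar A\hat q^2)|\ge c$. The claim follows from~\eqref{eq:der}, because $|q|\asymp1/|\zeta|$ and $|\zeta|^2|\Gamma''/\zeta|=O(|\zeta|)$.

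(ii) The pair with $\zeta=t\Gamma'(\theta)/A$ is tangent for every $t>0$, so $p\ge2$. If some pair had infinite order, the analytic function $\IM(\bar A\Gamma'\overline{(\Gamma-v)})$ would vanish on all of $\T$. At a maximum of $|\Gamma-v|$, however, $q$ is nonzero and purely imaginary, so $\IM(\bar Aq)\neq0$. Thus every pair has finite order. The order is upper semicontinuous, so it is bounded on the compact set where $|\zeta|\ge r_0/4$ and $\nu(\zeta)\le\rho_0$. With (i), this gives $p<\infty$. The continuous function $\max_{1\le j\le p}|\Phi_v^{(j)}(\theta)|$ is positive on that set, and hence bounded below on a neighborhood of it.

(iii) For the circle, $q'=q(i-q)$. At a tangent pair, $q=tA$ with $t\ne0$ real, and $\Phi_v''=t|A|^2(1-t\kappa)$. This vanishes only for $t=1/\kappa$. In that case $|\zeta|=|\kappa|/|A|$ and
$\Phi_v'''=\IM\big(\bar Aq(i-q)(i-2q)\big)=|A|^2/\kappa^2\neq0$.
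\end{IEEEproof}

For the circle, the correction of order three at the phase $\theta$ is simply $v=e^{i\theta}/A$. Our results are stated in terms of
\begin{equation}\label{eq:beta}
\beta=\begin{cases}
1/2, & \kappa=0,\\[2pt]
\max\Big\{\dfrac13,\dfrac{2p-1}{4p+2}\Big\}, & \kappa\neq0 .
\end{cases}
\end{equation}

\section{Sufficient and necessary conditions on the triggering rate}

In this section we show that the best average inter-event time is close to $\beta L$. Section~\ref{sec:suff} constructs a table that achieves it for all realizations. Section~\ref{sec:nec} constructs, for any policy with a finite-resolution clock, a realization on which it cannot be substantially exceeded.

\subsection{Sufficient triggering rate}\label{sec:suff}

\subsubsection{Design of the corrections}
We use two kinds of correction. The first moves the error close to the origin, which gives a long silence. The second gives only a short silence, but sharply reduces the range of possible phases.

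\begin{lemma}\label{lem:corr}
Let $v=\Gamma(\theta_0)-\zeta_0$ and $r=|\zeta_0|>0$.
\begin{enumerate}
\item[(i)] Suppose $r\le c$ and $d+\eps\le cr$. If $v$ is used for an event with phase within $d$ of $\theta_0$, then~\eqref{eq:reset} holds and the next event occurs at least $\ln(1/r)-C$ later. Its phase differs from $\vartheta(\zeta_0)$ by at most
\begin{subequations}
\begin{align}
&C(d+\eps)/r &&\text{in all cases},\label{eq:any}\\
&C(d^2/r^2+\eps/r) &&\text{if $(\theta_0,\zeta_0)$ is tangent},\label{eq:tan}\\
&C(d^2+\eps)/r &&\text{if, in addition, $\kappa=0$}.\label{eq:tan0}
\end{align}
\end{subequations}
\item[(ii)] Suppose $\kappa\ne0$, the pair $(\theta_0,\zeta_0)$ has order $p$, $\nu(\zeta_0)\le\rho_0$, and $C\eps\le d\le c$. For one choice of sign, using $v$ for any event with phase within $d$ of $\theta_0\pm2d$ ensures~\eqref{eq:reset}, and the next phase is within $C(d^p+\eps)$ of $\vartheta(\zeta_0)$.
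\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) On the given arc, $|\Gamma(\theta)-v|\in[r/2,2r]$ and $\Phi_v^{(j)}=O(r^{-j})$ for $j=1,2$. Lemma~\ref{lem:flight} and Taylor's formula give everything except~\eqref{eq:tan0}. For that bound, write $\Gamma(\theta)-v=\zeta_0+(\theta-\theta_0)\Gamma'(\theta_0)+O(d^2)$. If $\kappa=0$ and the pair is tangent, the first two terms form a positive multiple of $\zeta_0$, which has the same phase as $\zeta_0$.

(ii) The vector $\Gamma'(\theta_0)$ is a nonzero real multiple of $A\zeta_0$. By~\eqref{eq:inv}, $\nu(\Gamma(\theta)-v)$ has a nonzero derivative at $\theta_0$. On one of the two arcs it is therefore at most $\rho_0-cd$, and this margin absorbs the error $O(\eps)$. The bound on the phase follows from Lemma~\ref{lem:flight} and Taylor's formula.
\end{IEEEproof}

A static policy must also send the error to a place where the table has a suitable entry. We say that the correction in (i) is \emph{aimed at} $\vartheta(\zeta_0)$ and has \emph{radius} $r$.

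If $\kappa\neq0$, the phase of $t\Gamma'(\theta_0)/A$ equals a constant minus $\kappa\ln t$. A tangent correction at any phase can thus be aimed at any phase, with its radius prescribed up to a factor $e^{2\pi/|\kappa|}$.

If $\kappa=0$, let $(\theta_1,\theta_2)$ maximize $\IM(\overline{\Gamma(\theta_1)}\Gamma(\theta_2))$. Then $\Gamma'(\theta_1)$ is parallel to $\Gamma(\theta_2)$, and $\Gamma'(\theta_2)$ is parallel to $\Gamma(\theta_1)$. A tangent correction of any radius at either of these \emph{conjugate phases} can thus be aimed at the other.

\subsubsection{Sufficient rate with a fixed packet size}
We now assemble these corrections into a table.

\begin{theorem}\label{thm:suff}
Consider the plant~\eqref{eq:plant} with a trigger~\eqref{eq:nu}. There is an integer $N_0$, depending only on $\kappa$, $\nu$, and $\rho_0$, such that for every sufficiently small $\eps$ some admissible static policy with $N_0$ symbols satisfies
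\begin{equation*}
1/R_{tr}\ge\beta L-C
\end{equation*}
for all realizations.
\end{theorem}
\begin{IEEEproof}
We first define the table on one or two short arcs, whose union the phase can never leave. Below, $\Lambda$ is a large constant, chosen before $\eps$.

\emph{Case $\kappa=0$.} Take the arcs of half-length $\eps^{1/2}$ around conjugate phases $\theta_1,\theta_2$. On each, use a tangent correction of radius $\Lambda\eps^{1/2}$ aimed at the center of the other. By~\eqref{eq:tan0}, the phase alternates between the two arcs. Each interval lasts at least $L/2-C$.

\emph{Case $\kappa\ne0$, $p=2$.} Take the arc of half-length $\eps^{2/3}$ around a fixed phase $\theta_1$. Use a tangent correction of radius $r\asymp\Lambda\eps^{1/3}$ aimed at $\theta_1$. By~\eqref{eq:tan}, the phase stays in this arc. Each interval lasts at least $L/3-C$.

\emph{Case $\kappa\ne0$, $p\ge3$.} Fix a pair $(\theta_0,\zeta_0)$ of order $p$ with $\nu(\zeta_0)\le\rho_0$, and put $\theta_1=\vartheta(\zeta_0)$ and $\eta=\eps^{1/(2p+1)}$. Let $I_0$ be the arc in Lemma~\ref{lem:corr}(ii) with $d=\eta^2$. The correction of that lemma sends $I_0$ into an arc $I_1$ of half-length $C\eta^{2p}$ around $\theta_1$. On $I_1$, use a tangent correction of radius $r\asymp\Lambda\eta^{2p-1}$ aimed at the center of $I_0$. Both terms in~\eqref{eq:tan} are $O(\eta^2/\Lambda)$, so $I_1$ is sent into $I_0$. If the arcs overlap, give priority to $I_1$. Of any two consecutive events, at least one then has its phase in $I_1$, and it is followed by an interval of length at least $\frac{2p-1}{2p+1}L-C$.

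It remains to lead all other phases into these arcs. If $\kappa\ne0$, put $\theta_2=\theta_1$. Fix tangent corrections at $\theta_1$ and $\theta_2$, each aimed at the other phase, with small radii independent of $\eps$. By~\eqref{eq:tan}, there is a constant $d_0>0$ such that they reduce any distance $d\le d_0$ from $\{\theta_1,\theta_2\}$ to at most $d/2+C\eps$. By~\eqref{eq:any}, a fixed finite set of further corrections brings every phase within $d_0$ of $\theta_1$ in one step. Use these entries outside the short arcs. Those arcs contain a neighborhood of $\{\theta_1,\theta_2\}$ whose width is much larger than $\eps$, so they are reached after finitely many events.
\end{IEEEproof}

\subsection{Necessary triggering rate}\label{sec:nec}

We now fix an admissible policy and look for an unfavorable realization. A \emph{history} is a realization stopped at an event. We use the following observation twice.
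\begin{itemize}
\item[(P)] Suppose every history can be continued, for each $n$, by $n$ further events within time $nT+T_0$, where $T_0$ depends only on the history. Then some realization has $R_{tr}\ge1/T$.
\end{itemize}
To see this, concatenate such continuations with $n$ growing sufficiently fast.

Put $G(\theta,\tau)=e^{A\tau}\Gamma(\theta)$. The next result says that the disturbance can imitate a delay $\tau$, which lets us treat the two together.

\begin{lemma}\label{lem:steer}
There are $c_0,c_1\in(0,1)$ with the following property. Take a history with final phase $\theta$, and let $\tau\in[0,c_0\eps]$. Deliver the packet at $t_s$ if $M=\eps$, and at $t_s+\tau$ otherwise. Let $v$ be the resulting correction and $\zeta=G(\theta,\tau)-v$. Then $\nu(\zeta)\le\rho_0+C\eps$. If $\zeta\neq0$, the disturbance can be chosen so that the next event has phase $\vartheta(\zeta)$ and occurs at $t_c+\ln(1/\nu(\zeta))$. If $M=\eps$, the same holds for every $\zeta$ within $c_1\eps$ of $G(\theta,\tau)-v$.
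\end{lemma}
\begin{IEEEproof}
If $M<\eps$, then $\gamma=\eps$, and we take $w=0$. If $M=\eps$, put $\delta=\zeta-\Gamma(\theta)+v$ and $t_0=\frac12\ln(1/\rho_0)$. Apply $w(t_s+t)=e^{At}\delta/t_0$ for $0<t\le t_0$, and $w=0$ afterwards. Since $|\delta|\le(c_1+Cc_0)\eps$, we have $|w|\le M$ if $c_0$ and $c_1$ are small. By~\eqref{eq:reset}, $\nu(z(t_s+t))\le e^{t_0}(\rho_0+C\eps)<1$ for $0<t\le t_0$. From then on, $z(t_s+t)=e^{At}\zeta$.
\end{IEEEproof}

\subsubsection{A bound for every decoder}
We begin with a volume bound, in which rotation plays no role. When the delay dominates, its proof is the usual counting argument for data-rate theorems, cf.~\cite{TM,PHL}.

\begin{proposition}\label{prop:vol}
For every admissible policy with $N$ symbols, even with an exact clock, some realization satisfies $1/R_{tr}\le T$, where $T=\frac12\ln(N/\eps)+\ln\ln(N/\eps)$.
\end{proposition}
\begin{IEEEproof}
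Suppose $\gamma=\eps$. Take $w=0$, and deliver each packet at the first multiple of $\gamma$ that is not earlier than its event. Up to time $t=n\gamma$, the decoder has at most
\begin{equation*}
\sum_{j\le t/T}\binom njN^j\le(eNT/\gamma)^{t/T}
\end{equation*}
possible records with no more than $t/T$ packets. A record determines $z(t^+)-e^{At}z(0)$, and $|z(t^+)|\le C$. It therefore confines $z(0)$ to a disc of area $Ce^{-2t}$. Since $\ln(eNT/\gamma)<2T$, the total area of these discs is summable over $n$. By the Borel--Cantelli lemma, some initial error produces more than $t/T$ packets by time $t$ for all large $n$.

Now suppose $M=\eps$, and use zero delays. Consider a nonempty family of histories that share all event times and all symbols before the final event. Let their final phases form a set of outer measure $\mu$. Those with some common final symbol have outer measure at least $\mu/N$, and they receive the same correction $v$. Let $U$ be the union of the open discs of radius $c_1\eps$ around the corresponding points $\Gamma(\theta)-v$, with the disc $|\zeta|\le c_1\eps/2$ removed. At least $c\mu/(N\eps)$ of the discs are disjoint, and the removal takes at most a quarter of the area. Hence the area of $U$ is positive and at least $c\eps\mu/N$.

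Write the points of $U$ as $\zeta=e^{-At}\Gamma(\theta')$, so that $0<t\le L+C$. The area element is $|\zeta|^2d\theta'dt$, and $|\zeta|\asymp e^{-t}$. By Fubini's theorem, for some $t$ the phases $\theta'$ form a set of positive measure $\mu'\ge e^{2t}\eps\mu/(CNL)$. By Lemma~\ref{lem:steer}, they are the final phases of a family of the same kind, with one more event, occurring $t$ later. One step from any single history gives a measure $\mu_0>0$. Since measures are at most one, $n$ further steps take a total time of at most $\frac n2\ln(CNL/\eps)+\frac12\ln(1/\mu_0)$. Now apply (P).
\end{IEEEproof}

\subsubsection{Spreading of the phase under rotation}
Let $\kappa\ne0$, and let the decoder have resolution $h\in[\eps,1]$. An \emph{ensemble} is a family of histories with the same number of events, such that
\begin{itemize}
\item all packets before the final event have given the decoder the same symbols and clock readings, and
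\item the final event times differ by at most $3+2\max|f|$.
\end{itemize}
Its \emph{size} is the outer measure of its set of final phases. The event times need not coincide, and this is what allows us to improve on Proposition~\ref{prop:vol}.

The encoder may divide an ensemble into arbitrary subsets. We handle them with the following consequence of the classical sublevel set estimate~\cite{CCW}, proved in the Appendix.

\begin{lemma}\label{lem:image}
Let $j\ge1$, and let $\phi$ be a smooth real function with $|\phi^{(j)}|\ge\lambda>0$ on an interval $I$. Then $m(\phi(S))\ge c(j)\lambda\,m(S)^j$ for every bounded $S\subset I$, where $c(j)>0$ depends only on $j$.
\end{lemma}

We can now show that no correction does essentially better than those of Lemma~\ref{lem:corr}.

\begin{lemma}\label{lem:step}
Let $\kappa\ne0$ and $h\in[\eps,1]$. Put $\eps_1=c\eps$ and $D=CNL/h$, with suitable constants. Every ensemble of size $\mu>0$ has a continuation by one event to an ensemble of size $\mu'$ with the following properties. For some $r\in(0,1]$, the new inter-event times are at most $\ln(1/r)+C$, and, with $d=\mu/D$,
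\begin{align}
&\mu'\ge\min\{d,\eps_1\}/r,\label{eq:A}\\
&\mu'\ge(d/r)^2\quad\text{or}\quad\big(r=1\text{ and }\mu'\ge d^p\big).\label{eq:B}
\end{align}
If $M=\eps$, then~\eqref{eq:A} improves to $\mu'\ge\eps_1/r$.
\end{lemma}
\begin{IEEEproof}
Continue the histories as in Lemma~\ref{lem:steer}. Since $h\ge\eps$, for each history the new reading, and hence $v$, is constant on the first or on the last third of $[0,c_0\eps]$. Since $|\partial_\tau G|\ge c$, either the left endpoint or the midpoint $\tau_0$ of that third satisfies $|G(\theta,\tau_0)-v|\ge c\eps$. Let $r$ be the power of two with $r\le|G(\theta,\tau_0)-v|<2r$. Then $c\eps\le r\le C$.

Classify the histories by their final symbol, $\tau_0$, the new reading, and $r$. There are at most $CNL/h$ classes, and we keep one of largest size. Its histories share $v$. Their phases form a set of diameter $O(r)$, because $\Gamma$ is a smooth embedding. Cover this set by a bounded number of arcs of length $\eta r$, where $\eta$ is a small constant. One such arc $I$ contains a part $S$ with
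\begin{equation*}
m(S)\ge c\mu h/(NL).
\end{equation*}

Consider $F(\theta,\tau)=\vartheta(G(\theta,\tau)-v)$ on the rectangle $I\times[\tau_0,\tau_0+\eta\eps]$, whose sides are $O(\eta r)$. There $|G-v|\in[r/2,3r]$, and $F$ varies by $O(\eta)$, so we may regard it as real valued. Each derivative of $F$ of order $j\le p$, multiplied by $r^j$, also varies by $O(\eta)$. If $\eta$ is small, a lower bound $c$ on the modulus of such a scaled derivative at one point thus holds, with $c/2$, on the whole rectangle.

Let the new ensemble consist of the continuations with $\theta\in S$ and $\tau\in[\tau_0,\tau_0+\eta\eps]$. Their receptions share one reading, so their final event times differ by at most $1+\ln6+2\max|f|$, as required. The bound on the inter-event times follows from Lemma~\ref{lem:steer}. Fix $\theta_0\in S$.

The vectors $\partial_\theta G$ and $\partial_\tau G$ are uniformly independent, so $r|\partial_\theta F|+r|\partial_\tau F|\ge c$ at $(\theta_0,\tau_0)$. If the first term is the larger, varying $\theta$ gives $\mu'\ge c\,m(S)/r$. Otherwise, varying $\tau$ gives $\mu'\ge c\eps/r$. If $M=\eps$, we also include the continuations with $\zeta$ within $\eta\eps$ of $G(\theta_0,\tau_0)-v$, which always give $\mu'\ge c\eps/r$.

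Finally,~\eqref{eq:inv} shows that $F(\cdot,\tau_0)=\Phi_{v'}$ with $v'=e^{-A\tau_0}v$. If $2r\le r_0$, Lemmas~\ref{lem:contact}(i) and~\ref{lem:image} give $\mu'\ge c(m(S)/r)^j$ for some $j\le2$. As $m(S)\le r$, this is at least $c(m(S)/r)^2$. If $2r>r_0$, Lemmas~\ref{lem:contact}(ii) and~\ref{lem:image} give $\mu'\ge c\,m(S)^p$. In this case $r\asymp1$, and we replace $r$ by $1$. The remaining constants are absorbed into $\eps_1$ and $D$.
\end{IEEEproof}

\subsubsection{Lower bound on the rate}
A policy may accept several short intervals in order to prepare a long one. To account for all such schedules we use a potential function, as in minimum mean cycle problems; see~\cite{GM} for the use of mean cycles in event-triggered control. For $s\in[0,1]$, define
\begin{equation}\label{eq:Y}
Y_p(s)=\max\Big\{\frac{1+2s}{3},\frac{2p-1+(2p+2)s}{4p+2}\Big\}.
\end{equation}
Note that $Y_p(0)=\beta$. The next result is proved in the Appendix.

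\begin{lemma}\label{lem:pot}
For each $p\ge2$ and $s\in[0,1]$ there is a continuous function $V\ge0$ on $[0,1]$ such that
\begin{equation*}
y+V(\xi')\le Y_p(s)+V(\xi)
\end{equation*}
whenever $\xi,\xi'\in[0,1]$, $0\le y\le1-\xi'$, and
\begin{equation}\label{eq:alt}
\xi'\le2(\xi+s-y)\ \ \text{or}\ \ \big(y=0\text{ and }\xi'\le p(\xi+s)\big).
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:nec}
Consider the plant~\eqref{eq:plant} with a trigger~\eqref{eq:nu}, and let $\eps$ be sufficiently small. For every admissible policy with $N$ symbols and clock resolution $h\in[\eps,1]$, some realization satisfies
\begin{equation*}
1/R_{tr}\le\beta L+C\ln(NL/h).
\end{equation*}
\end{theorem}
\begin{IEEEproof}
If $\kappa=0$, use Proposition~\ref{prop:vol}. Let $\kappa\ne0$, and put $L_1=\ln(1/\eps_1)$ and $s=(\ln D)/L_1$. If $s>1$, the claim again follows from Proposition~\ref{prop:vol}, so assume $s\le1$.

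We first show that every history can be continued to an ensemble of positive size. In Lemma~\ref{lem:steer}, let $\tau$ range over an interval on which $v$ is constant. We have $v\neq0$, since $\nu(G-v)<1\le\nu(G)$. As $\kappa\neq0$, the ratio $v/G$ is real only at isolated values of $\tau$. At all other values, $\partial_\tau\vartheta(G-v)=|A|^2\IM\big(G/(G-v)\big)\ne0$. A short interval of such values gives the ensemble.

Now apply Lemma~\ref{lem:step} repeatedly. At each step write $\mu=\eps_1^{\xi}$, $\mu'=\eps_1^{\xi'}$, and $r=\eps_1^y$, so that $\xi,\xi',y\ge0$. Then~\eqref{eq:B} becomes~\eqref{eq:alt}, and~\eqref{eq:A} becomes
\begin{equation}\label{eq:E}
y+\xi'\le1+E,\qquad E=\max\{\xi+s-1,0\}.
\end{equation}
Extend $V$ by $V(\xi)=V(1)+\xi-1$ for $\xi>1$. We claim that
\begin{equation}\label{eq:drift}
y+V(\xi')\le Y_p(s)+s+V(\xi).
\end{equation}
If $E=0$, this follows from Lemma~\ref{lem:pot}. If $E>0$, put $\tilde\xi=\min\{\xi,1\}$, $\tilde\xi'=\min\{\xi',1\}$, and $\tilde y=1-\tilde\xi'$. Since $\tilde\xi+s\ge1$, this triple satisfies the first alternative in~\eqref{eq:alt}. By~\eqref{eq:E} and Lemma~\ref{lem:pot},
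\begin{equation*}
y+V(\xi')\le E+\tilde y+V(\tilde\xi')\le E+Y_p(s)+V(\tilde\xi).
\end{equation*}
As $E\le s+\xi-\tilde\xi$, we obtain~\eqref{eq:drift}.

Each step takes time at most $yL_1+C$. Summing~\eqref{eq:drift} and applying (P), we find a realization with
\begin{equation*}
1/R_{tr}\le(Y_p(s)+s)L_1+C\le\beta L_1+2\ln D+C,
\end{equation*}
which proves the theorem.
\end{IEEEproof}

We now return to the original units and combine the two conditions.

\begin{corollary}\label{cor:main}
Fix $A$, $\rho_0$, a trigger~\eqref{eq:nu}, a clock resolution $h>0$, and a sufficiently large $N$. As $\eps\to0$,
\begin{equation*}
\RE(A)/R_{tr}^*=\beta\ln(1/\eps)+O(\ln\ln(1/\eps)).
\end{equation*}
For the circular trigger, $1/\beta$ is the constant $\chi$ in~\eqref{eq:chi}. For the circular trigger with an exact clock, the same formula holds with $\beta=1/2$, whatever $\IM(A)$ is.
\end{corollary}
\begin{IEEEproof}
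Dividing $h$ by a positive integer only enlarges the class of policies, so for the necessary condition we may assume $ah\le1$. The first two claims then follow from Theorems~\ref{thm:suff} and~\ref{thm:nec} and Lemma~\ref{lem:contact}(iii). With an exact clock, use the rotating frame of~\cite{TM}. The error $e^{-i\omega t}z$ has the real gain $a$, the same disturbance bound, and the same circular trigger. Apply Theorem~\ref{thm:suff} to it, multiplying each table entry by $e^{i\omega t_c}$. Proposition~\ref{prop:vol} gives the converse.
\end{IEEEproof}

\begin{remark}
The decoder of~\cite{KHCF} reads an exact clock, but uses it only to adjust a table entry by $O(\gamma)$. If $\gamma/M$ is below a small constant, the disturbance can cancel this adjustment. Lemma~\ref{lem:steer} then holds with $v$ equal to the table entry and $c_1$ halved. In this regime Theorem~\ref{thm:nec}, with $h=1$, also covers decoders of that form. \oprocend
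\end{remark}

\begin{remark}
For $\kappa\ne0$, the constant is $1/\beta=\min\{3,\,2+4/(2p-1)\}$. It exceeds $2$ for every trigger~\eqref{eq:nu}, but it can be brought arbitrarily close to $2$. Choose a nonreal $\zeta$ with $|\zeta|<\rho_0$ and $\vartheta(\zeta)\neq0$. The curve $t\mapsto1-\zeta+e^{At}\zeta$ is transversal to the flow at the point $1$, so near that point it has the form $e^{Af_0(\theta)+i\theta}$. Let $f$ be a trigonometric polynomial that agrees with $f_0$ to order $j$ at $\theta=0$ and vanishes at $\vartheta(\zeta)$. Then $p>j$. \oprocend
\end{remark}

\section{Extension to long packets}

In this section the packet size $\log N$ grows in proportion to $\log(1/\eps)$. We restrict attention to the circle, and to the case in which the disturbance dominates the delay. The policies we construct remember past symbols.

\begin{theorem}\label{thm:long}
Consider the plant~\eqref{eq:plant} with the circular trigger and $\gamma\le M=\eps$. Fix $\kappa$, $\rho_0$, and a clock resolution $h>0$. Let $\eps\to0$ with $(\ln N)/L\to s\in(0,1)$. Then $1/(LR_{tr}^*)$ tends to
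\begin{equation*}
Y=\begin{cases}
(1+s)/2, & \kappa=0,\\[2pt]
\max\Big\{\dfrac{5+8s}{14},\dfrac{1+2s}{3}\Big\}, & 0<|\kappa|\le\rho_0|A|,\\[6pt]
(1+2s)/3, & |\kappa|>\rho_0|A|.
\end{cases}
\end{equation*}
With an exact clock, the limit is $(1+s)/2$ for every $\kappa$.
\end{theorem}
\begin{IEEEproof}
For $\kappa=0$ or an exact clock, necessity follows from Proposition~\ref{prop:vol}. Otherwise, repeat the proof of Theorem~\ref{thm:nec}, assuming $h\le1$ as before. Since $M=\eps$, Lemma~\ref{lem:step} gives $y+\xi'\le1$. Lemma~\ref{lem:pot} therefore applies directly from the second step on, and the extra term $s$ in~\eqref{eq:drift} is absent. As $(\ln D)/L_1\to s$, the upper limit is at most $Y_p(s)$, which equals $Y$ by Lemma~\ref{lem:contact}(iii).

For sufficiency, both ends keep an arc of half-length $\ell$ that contains the next phase. The encoder divides it into $N$ arcs of half-length $d=\ell/N$ and names the one containing the phase. The decoder applies a correction of Lemma~\ref{lem:corr} to that arc, and the lemma supplies the next arc. By rotational symmetry, both kinds of correction are available for arcs with any center. Starting from $\ell=\pi$, tangent corrections of a fixed small radius reduce $\ell$ to $O(\eps)$ in finitely many steps. We then enlarge the arc to one of the following sizes and put $r=\Lambda\eps/\ell$, where $\Lambda$ is a large constant.

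If $\kappa=0$, take $\ell=(N\eps)^{1/2}$. Then $d/r=1/\Lambda$, and by~\eqref{eq:tan0} a tangent correction of radius $r$ preserves this half-length. Each interval lasts at least $\frac12\ln(N/\eps)-C$. The rotating frame extends this to all $\kappa$ when the clock is exact.

If $\kappa\ne0$, take $\ell=(N\eps)^{2/3}$. Then $(d/r)^2=\ell/\Lambda^2$, and by~\eqref{eq:tan} a tangent correction of radius $r$ preserves this half-length. Each interval lasts at least $\frac13\ln(N^2/\eps)-C$.

This attains $Y$ unless $p=3$ and $s<1/4$. In that case take $\ell=(N^4\eps)^{2/7}$. A correction of order three gives the half-length $C(N\eps^2)^{3/7}$. After the next subdivision, $d=CN^{-4/7}\eps^{6/7}$, so $(d/r)^2=O(\ell/\Lambda^2)$. A tangent correction of radius $r$ therefore restores the half-length $\ell$. The two intervals together last at least $\frac17\ln(N^8/\eps^5)-C$.
\end{IEEEproof}

Along this trade-off, the optimal information transmission rate tends to $s/(Y\ln2)$. It increases from zero to half the entropy rate as $s$ goes from $0$ to $1$.

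\section{Conclusions}

For a complex scalar plant with a circular trigger, a fixed and sufficiently large packet size, and a clock of fixed finite resolution, we have determined the leading term of the least triggering rate as the delay and the disturbance vanish. A lookup table attains it. Rotation raises it by a factor of $7/5$ or $3/2$, which memory cannot remove but an exact clock can. The results are asymptotic, and their constants are not uniform as $\IM(A)\to0$. It remains to find the smallest sufficient alphabet, the exact rate when the clock resolution is a power of $\eps$, and the corresponding constants for spherical triggers in higher dimensions.

\appendices
\section{Proofs}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:image}]
For $j=1$, the inverse of $\phi$ is Lipschitz with constant $1/\lambda$, and the claim follows. Let $j\ge2$, assume $\sigma=m(S)/2>0$, and put
\begin{equation*}
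t=\frac{\lambda}{2\,j!}\Big(\frac\sigma j\Big)^{j-1},\qquad Z=\{\theta\in I:|\phi'(\theta)|\le t\}.
\end{equation*}
If $m(Z)>\sigma$, then $Z$ contains $j$ points at mutual distances at least $\sigma/j$. The divided difference of $\phi'$ at these points has modulus at most $jt(j/\sigma)^{j-1}=\lambda/(2(j-1)!)$. It also equals a value of $\phi^{(j)}/(j-1)!$, which is a contradiction. Hence $m(S\setminus Z)\ge\sigma$.

By Rolle's theorem, each of the equations $\phi'=\pm t$ has at most $j-1$ solutions. Thus $I\setminus Z$ consists of fewer than $2j$ intervals. One of them contains a part of $S$ of outer measure at least $\sigma/(2j)$, and $|\phi'|>t$ on it. The case $j=1$ gives $m(\phi(S))\ge t\sigma/(2j)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:pot}]
Write $Y=Y_p(s)$, and put
\begin{equation*}
\alpha=\min\Big\{\frac{2}{2p+1},\frac{2(1-s)}{6-3s}\Big\},\qquad \sigma=1-\frac\alpha2 ,
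\end{equation*}
and $b=Y-\sigma s$. The expression $1-\alpha+(\alpha+\sigma)s$ decreases in $\alpha$. Substituting the two values in the minimum and comparing with~\eqref{eq:Y} gives
\begin{equation}\label{eq:2Y}
2Y=1-\alpha+(\alpha+\sigma)s .
\end{equation}
The first bound on $\alpha$ gives $p\alpha\le\sigma$. The second gives $b\ge\alpha$, because $2(b-\alpha)=1-s-\alpha(3-3s/2)$. Define
\begin{equation*}
V(\xi)=\min\{\sigma\xi,\ \alpha\xi+b\}.
\end{equation*}
We must show that $y+V(\xi')-Y$ is at most both $\sigma\xi$ and $\alpha\xi+b$.

Under the first alternative in~\eqref{eq:alt}, we have $y\le\xi+s-\xi'/2$ and $y\le1-\xi'$. Hence, for every $\lambda\in[0,1]$,
\begin{equation*}
y+(1-\lambda/2)\xi'\le1-\lambda+\lambda(\xi+s).
\end{equation*}
Take $\lambda=\alpha$. Using $V(\xi')\le\sigma\xi'$ and~\eqref{eq:2Y}, we get
\begin{equation*}
y+V(\xi')\le1-\alpha+\alpha s+\alpha\xi=Y+b+\alpha\xi .
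\end{equation*}
Next take $\lambda=\sigma$. Since $1-\sigma/2=(\sigma+\alpha)/2$, averaging the two terms in $V$ gives $V(\xi')\le(1-\sigma/2)\xi'+b/2$. Therefore
\begin{equation*}
y+V(\xi')\le\frac{\alpha+b}{2}+\sigma s+\sigma\xi\le Y+\sigma\xi .
\end{equation*}

Under the second alternative, $y=0$ and
\begin{equation*}
V(\xi')\le\alpha p(\xi+s)+b\le Y+\sigma\xi .
\end{equation*}
Also $V(\xi')\le\alpha+b\le Y+b+\alpha\xi$, because $\alpha\le b\le Y$.
\end{IEEEproof}

\end{document}
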